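\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\gE}{\mathsf{E}}
\newcommand{\gF}{\mathsf{F}}
\newcommand{\gG}{\mathsf{G}}
\newcommand{\lc}{\mathsf{c}}
\newcommand{\lm}{\mathsf{m}}
\newcommand{\lcb}{\bar{\mathsf{c}}}
\newcommand{\lmb}{\bar{\mathsf{m}}}

\title{\LARGE \bf Continuous Feedback under Polynomial Time-Varying Output Constraints: The Finite-Horizon Problem Is Decidable in the Plane and Undecidable in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
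Closed-form controllers for coupled time-varying output constraints rely on sufficient conditions, such as invexity of a consolidated constraint function. This paper determines in which dimensions an exact test can replace these conditions. We consider uncertain, fully actuated, high-order MIMO systems with position in $\R^n$, polynomial constraints on a finite horizon, and a compact semialgebraic set of initial positions. The question is whether one continuous controller, possibly dynamic and continuously tuned to the initial state, enforces the constraints from all of these positions. For $n\le2$, we give an algorithm that decides this and, in the positive case, returns a model-free low-complexity controller. For every $n\ge3$, we prove that no such algorithm exists. This holds for one fixed, always feasible family of quadratic constraints, with only the initial set varying, and it holds for smooth static feedback on a double integrator. On the solvable instances of this family, the speed that a continuous controller must produce has no computable bound, although one discrete choice at the initial time permits a uniformly bounded input. Finally, the best gap of a least violating solution is computable for $n\le2$ and cannot be approximated for $n\ge3$.
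\end{abstract}

\section{Introduction}

Funnel control \cite{irs} and prescribed performance control \cite{br} keep the tracking errors of an uncertain nonlinear system within time-varying bounds. Their feedback laws are continuous, are given in closed form, and use no model of the plant. The same technique yields model-free control barrier functions for tubes around a reference \cite{lanza}. General safety specifications, however, consist of many coupled inequalities, and the set that they define can change shape and topology over time.

Mehdifar, Lindemann, Bechlioulis and Dimarogonas \cite{source} extended low-complexity control to such specifications. They merge the constraints into one scalar function and keep it above a designed lower bound, which also gives least violating solutions during infeasible periods. Their theorem assumes invexity: every critical point of the merged function must be a global maximizer. They discuss a weaker regular-value condition, note that the controller can work without either condition, and leave the relaxation of invexity as future work. Deadlocks also remain possible in the later design for hard and soft constraints \cite{hardsoft}. The natural end point of this line of work is a checkable condition that holds exactly when a continuous controller exists, together with a design that works whenever it holds.

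Existing results do not settle whether this end point can be reached. Topology supplies necessary conditions for continuous safe feedback \cite{kr,kk,desa}. Motion planning among moving obstacles \cite{rs} and the theory of evasion paths \cite{gk} address the existence of a single feasible trajectory, whereas a feedback law must produce a whole family of them. Closest to our setting, Carlsson, Filippenko and Mackey \cite{cfm} describe the space of all paths in a time-varying region as a homotopy limit of its snapshots. We use the same kind of diagram of snapshots, and study the decision problem that feedback poses for it.

In this paper, we show that the answer depends on the dimension $n$ of the position. For polynomial constraints, a finite horizon and a compact semialgebraic initial set, we prove the following.
\begin{itemize}
\item For $n\le2$, the existence of a continuous controller is decidable. When one exists, a model-free closed-form controller can be computed (Theorem~\ref{th:plane}). No invexity, regularity or connectedness is assumed.
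\item For $n\ge3$, the problem is undecidable, even for quadratic constraints (Theorem~\ref{th:space}). Hence no algorithmically checkable replacement for invexity is both necessary and sufficient.
\item For $n\ge3$, solvable instances can require speeds that exceed any computable function of their size (Theorem~\ref{th:speed}).
\end{itemize}
The negative results also cover dynamic controllers, controllers that know the plant, and discontinuous laws whose solutions are taken in the sense of Krasovskii. They do not cover controllers with discrete logic. The planar result is a decidability theorem, and we make no claim about running time.

Many control problems are undecidable because the dynamics can simulate a computer \cite{bt}. Here the plant may be a double integrator. In high dimension, undecidability is to be expected for a different reason: every finitely presented group is the fundamental group of a region of $\R^5$. That argument is unavailable in $\R^3$, since compact three-manifolds have groups with solvable word problem \cite{afw}. Our proof uses the time variation of the constraints to realize Mihailova's subgroup of a product of two free groups \cite{mih}, with one factor in the past and one in the future. The passage from undecidability to uncomputable geometric bounds follows an idea of Nabutovsky \cite{nab}. In the plane, we show that the topological events can be reordered so that every step involving infinitely many choices comes after every step that can fail.

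\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm, $\I_i^j=\{i,\dots,j\}$, and $\overline{\mathrm{co}}$ is the closed convex hull. The fundamental group of $S$ is $\pi_1(S)$. When no base point is named, induced homomorphisms are understood up to conjugation. The length of a word $w$ is $|w|$. A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities.

\section{Problem Formulation}

We use the system class of \cite{source}:
\begin{equation}\label{eq:plant}
\dot x_j=f_j(t,\bar x_j)+G_j(t,\bar x_j)\,x_{j+1},\quad j\in\I_1^r,
\end{equation}
where $x_j\in\R^n$, $\bar x_j=(x_1,\dots,x_j)$, the state is $x=\bar x_r$, and $x_{r+1}\coloneqq u$ is the input. We call $x_1$ the position. The case $f_j=0$, $G_j=I$ is the \emph{integrator chain}.

\begin{assumption}\label{as:plant}
The maps $f_j$ and $G_j$ are locally Lipschitz in $\bar x_j$, and jointly continuous except at finitely many time instants. Their norms are bounded by continuous functions of $\bar x_j$. There is $\lambda>0$ such that $G_j+G_j^\top\succeq2\lambda I$ everywhere.
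\end{assumption}

A \emph{plant} is a system \eqref{eq:plant} satisfying Assumption~\ref{as:plant}. Let the output constraints be $\psi_i(t,x_1)>0$, $i\in\I_1^m$, with $\psi_i$ continuous on $[0,T]\times\R^n$. Following \cite{source}, put $\ab\coloneqq\min_i\psi_i$ and, for a continuous lower bound $\rho$, require
\begin{equation}\label{eq:con}
x_1(t)\in\Omega(t)\coloneqq\{y\mid\ab(t,y)>\rho(t)\},\quad t\in[0,T].
\end{equation}
The choice $\rho=0$ asks for exact satisfaction of the constraints. A bound that rises to zero asks for satisfaction after a prescribed time. Least violating solutions correspond to a third choice, treated in Section~\ref{sec:lvs}.

\begin{assumption}\label{as:coercive}
$\ab(t,y)\to-\infty$ as $\|y\|\to\infty$, uniformly in $t$.
\end{assumption}

Thus the \emph{tube} $\{(t,y)\mid y\in\Omega(t)\}$ is bounded, and open in $[0,T]\times\R^n$. An \emph{instance} consists of $T$, $\rho$, constraints satisfying Assumption~\ref{as:coercive}, and a nonempty compact set $X_0\subset\R^n$ of initial positions. It is \emph{algebraic} if $T$ is rational, the $\psi_i$ are polynomials, and $X_0$ and the graph of $\rho$ are semialgebraic, all with rational coefficients.

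\begin{definition}\label{def:ctrl}
A \emph{jump-free controller} has the form
\[
u=\kappa(t,x,\zeta),\quad\dot\zeta=g(t,x,\zeta),\quad\zeta(0)=\zeta_0(x(0)),
\]
where $\zeta$ is finite-dimensional, $\zeta_0$ is continuous, and $\kappa,g$ are Borel and locally bounded on an open domain containing the initial data. With $z=(x,\zeta)$ and closed-loop field $\Phi$, solutions are those of the Krasovskii inclusion
\[
\dot z\in\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{\Phi(t',z')\mid\|(t',z')-(t,z)\|<\delta\}.
\]
The controller \emph{succeeds} if every maximal solution with $x(0)\in X_0\times\{0\}$ exists on $[0,T]$ and satisfies \eqref{eq:con}.
\end{definition}

\begin{remark}
For continuous $\kappa$ and $g$, these are the ordinary solutions. The open domain permits barrier gains that diverge at its boundary. The class therefore includes the controller of \cite{source} and its estimator, with parameters that are fixed or chosen continuously from $x(0)$. It excludes resets, hysteresis, and parameters chosen discontinuously from $x(0)$.
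\end{remark}

\textbf{Objective:} Given an algebraic instance, decide whether a jump-free controller succeeds. If one does, construct a continuous low-complexity controller that succeeds for every plant of the given order.

\section{Main Results}

We first reduce the objective to a geometric question that does not involve the plant. We then answer this question for $n\le2$ and for $n\ge3$.

\subsection{Satisfying Constraints using a Transport}

\begin{definition}
A \emph{transport} is a continuous map $H:[0,T]\times X_0\to\R^n$ such that $H(0,\xi)=\xi$ and $H(t,\xi)\in\Omega(t)$ for all $(t,\xi)$.
\end{definition}

For a successful smooth closed loop, the flow provides a transport. The next lemma extends this by a smoothing argument of the kind used in \cite{cls}.

\begin{lemma}\label{lem:nec}
If a jump-free controller succeeds for some plant, then a transport exists. If all its solutions also satisfy $\|\dot x_1\|\le v$ almost everywhere, the transport can be chosen $(v+2)$-Lipschitz in $t$.
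\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:equiv}.
\end{IEEEproof}

\begin{remark}
Suppose that $X_0$ can be contracted inside $\Omega(0)$ to the starting point of a feasible path. A fast contraction followed by that path gives a transport. The difficulty studied below therefore arises only when the initial set surrounds obstacles.
\end{remark}

\subsection{Low-Complexity Controller Design}

A transport is turned into a controller by the derivative-free recursion of \cite{br}, which is also used in \cite{source}.

\textbf{Step 1.} Find a polynomial map $p(t,\xi)$ with rational coefficients and a rational $\vartheta_1>0$ such that, for all $(t,\xi)\in[0,T]\times X_0$,
\begin{equation}\label{eq:cert}
\begin{gathered}
\|p(0,\xi)-\xi\|<\vartheta_1,\\
\|y-p(t,\xi)\|\le\vartheta_1\ \Longrightarrow\ y\in\Omega(t).
\end{gathered}
\end{equation}

\textbf{Step 2.} Store $\xi=x_1(0)$ and put $s_0\coloneqq p(t,\xi)$.

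\textbf{Step 3.} With arbitrary gains $k_j>0$, define for $j\in\I_1^r$
\begin{equation}\label{eq:law}
e_j\coloneqq x_j-s_{j-1},\quad s_j\coloneqq\frac{-k_je_j}{\vartheta_j^2-\|e_j\|^2},\quad u\coloneqq s_r,
\end{equation}
where $\vartheta_j\coloneqq1+\|e_j(0)\|$ for $j\ge2$.

This controller is smooth on its domain. It is jump-free, with the constant internal state $\zeta=(\xi,\vartheta_2,\dots,\vartheta_r)$.

\begin{theorem}\label{th:equiv}
For every instance and every order $r\ge1$, the following are equivalent:
\begin{itemize}
\item[(a)] some jump-free controller succeeds for some plant;
\item[(b)] a transport exists;
\item[(c)] some pair $(p,\vartheta_1)$ satisfies \eqref{eq:cert}.
\end{itemize}
In that case \eqref{eq:law} succeeds for every plant, with signals bounded uniformly over $X_0$. If $n\ge2$ and $r\ge2$, a further equivalent statement is:
\begin{itemize}
\item[(d)] some smooth static feedback $u(t,x)$ succeeds for the integrator chain.
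\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:equiv}.
\end{IEEEproof}

We call an instance \emph{solvable} if these statements hold. For an algebraic instance and a given pair, \eqref{eq:cert} is a first-order sentence over the reals, so it can be decided by the Tarski--Seidenberg algorithm \cite{bpr}. Enumerating the pairs thus finds a controller whenever one exists. What remains is to recognize the unsolvable instances.

\subsection{Deciding Solvability in the Plane}

A \emph{planar surface} is a compact connected surface of genus zero with nonempty boundary, that is, a disc with finitely many holes. Its fundamental group is free. We first replace the tube by finitely many snapshots.

\begin{lemma}\label{lem:zigzag}
From an algebraic instance with $n=2$ and $X_0\subset\Omega(0)$ one can compute a diagram
\begin{equation}\label{eq:zigzag}
K_0\to M_1\leftarrow K_1\to\cdots\to M_l\leftarrow K_l,
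\end{equation}
together with the induced maps on components and fundamental groups, with the following properties. Each space is a finite disjoint union of planar surfaces, each arrow is an embedding into the interior, and $X_0\subset K_0$. A transport exists if and only if there are continuous maps $\varphi_j:X_0\to K_j$ such that $\varphi_0$ is the inclusion and $\varphi_{j-1},\varphi_j$ become homotopic in $M_j$ for all $j\in\I_1^l$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:zigzag}.
\end{IEEEproof}

This is not yet a finite test. When an obstacle appears, the transported set can be wound around it in infinitely many ways, and only some of them may survive later events.

A \emph{capping} is the inclusion of a planar surface into the one obtained by gluing discs to some of its boundary circles, possibly none but not all. An embedding of a planar surface into the interior of another is \emph{incompressible} if it is injective on $\pi_1$. A \emph{chain} is a finite sequence of planar surfaces joined by links of four types:
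\begin{center}
\begin{tabular}{cll}
Type & Map & Typical event\\ \hline
$\lc$ & capping, forward & obstacle vanishes\\
$\lmb$ & incompressible, backward & obstacles merge\\
$\lm$ & incompressible, forward & obstacle splits\\
$\lcb$ & capping, backward & obstacle appears
\end{tabular}
\end{center}
Fix an integer $\nu\ge0$. Let $\Rep(S)$ be the set of $\nu$-tuples in $\pi_1(S)$ up to simultaneous conjugation. Its elements are the homotopy classes of maps from a bouquet of $\nu$ circles to $S$. A link relates two classes if its map sends one to the other. The \emph{relation} of a chain is the composite of the relations of its links.

\begin{lemma}\label{lem:exchange}
(i) Every embedding of a planar surface into the interior of another is a capping followed by an incompressible embedding.

(ii) In each of the four rules
\begin{equation}\label{eq:rules}
\begin{aligned}
\lm\,\lc&\Rightarrow\lc\,\lm,&\qquad\lcb\,\lmb&\Rightarrow\lmb\,\lcb,\\
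\lcb\,\lc&\Rightarrow\lc\,\lcb,&\lm\,\lmb&\Rightarrow\lmb\,\lm,
\end{aligned}
\end{equation}
the relation of a chain of the left type is a finite union of relations of chains of the right type with the same end surfaces.

In both parts, the new groups and homomorphisms can be computed from the old groups and homomorphisms alone.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:exchange}.
\end{IEEEproof}

The rules move all links $\lc,\lmb$ ahead of all links $\lm,\lcb$. Across the first two types, a class has finitely many successors. Across the last two, it always has at least one. This gives a finite test.

\begin{theorem}\label{th:plane}
There is an algorithm that decides whether an algebraic instance with $n\le2$ is solvable and, if so, returns a controller \eqref{eq:law}. For $n\le2$ it is also decidable whether the instance is solvable for every compact $X_0\subset\Omega(0)$.
\end{theorem}
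\begin{IEEEproof}
See Appendix~\ref{ap:plane}.
\end{IEEEproof}

\subsection{Undecidability in Three or More Dimensions}

Let $\gF$ be the free group on $a_1,\dots,a_q$, and let
\[
\gG=\langle a_1,\dots,a_q\mid R_1,\dots,R_s\rangle
\]
be a finite presentation with nonempty relators. We encode it in four phases. The free space is first a room with $q$ pillars. It then shrinks to a network of corridors, reopens to a room with $q$ other pillars, and finally shrinks to a small target. A closed curve of initial positions spells a word $w$ around the first pillars. It must enter the corridors in such a way that it spells the empty word around the second pillars.

\begin{lemma}\label{lem:encode}
Let $n\ge3$ and $T=5$. For every finite presentation as above, there are quadratic polynomials $\psi_i$ with rational coefficients, satisfying Assumption~\ref{as:coercive} and $\ab(t,0)\ge2$ for all $t$, and a computable assignment of simple closed rational polygons $P_w$ to nonempty words $w$, such that for $X_0=P_w$:
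\begin{itemize}
\item[(i)] if $w=1$ in $\gG$, the instance is solvable for every constant $\rho<2$;
\item[(ii)] otherwise, it is unsolvable for every constant $\rho\ge-1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:encode}.
\end{IEEEproof}

By the Novikov--Boone theorem \cite{ls}, there is a finite presentation for which no algorithm decides whether $w=1$ in $\gG$. Fix such a presentation, and the corresponding constraints and polygons.

\begin{theorem}\label{th:space}
Let $n\ge3$, $T=5$ and $\rho=0$.
\begin{itemize}
\item[(i)] For this fixed family of quadratic constraints, no algorithm decides whether a given simple closed rational polygon $X_0\subset\Omega(0)$ yields a solvable instance.
\item[(ii)] No algorithm decides, given quadratic constraints satisfying Assumption~\ref{as:coercive}, whether the instance is solvable for every compact $X_0\subset\Omega(0)$.
\end{itemize}
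\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:space}.
\end{IEEEproof}

By Theorem~\ref{th:equiv}(d), both parts apply to the existence of smooth static feedback for the point mass $\ddot x_1=u$ in $\R^3$. It also follows that every algorithmically checkable sufficient condition misses infinitely many solvable instances.

\begin{remark}
The margins in Lemma~\ref{lem:encode} make the construction robust. For $\rho=0$, the answers do not change if $\ab$ is replaced by any continuous function within distance $1$ of it. One example is the log-sum-exp approximation of \cite{source} with a smoothing parameter of at least $\ln m$.
\end{remark}

\begin{remark}
The rule $\lcb\,\lc\Rightarrow\lc\,\lcb$ shows where the two dimensions differ. It forms the largest common quotient of two free quotients of a free group. In the plane, this common quotient is again free. For the corridors and the two rooms, it is the arbitrary group $\gG$.
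\end{remark}

Undecidability also has a quantitative consequence for the instances that are solvable.

\begin{theorem}\label{th:speed}
Consider the constraints of Theorem~\ref{th:space}(i), with $\rho=0$.
\begin{itemize}
\item[(i)] For every computable $\beta:\mathbb N\to\mathbb N$, there are infinitely many words $w$ such that $X_0=P_w$ is solvable, but for every plant each successful jump-free controller has a solution with $\operatorname{ess\,sup}\|\dot x_1\|>\beta(|w|)$.
\item[(ii)] There is a finite family of controllers \eqref{eq:law}, independent of $w$, such that from each point of each $P_w$ one of them enforces \eqref{eq:con}. For each plant, the resulting states and inputs are bounded independently of $w$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:speed}.
\end{IEEEproof}

The integrator chain starting at rest satisfies $\|\dot x_1\|\le T^{r-1}\sup\|u\|$. Thus its required input has no computable bound either.

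\section{Least Violation under Potential Infeasibilities}\label{sec:lvs}

Let $\ab^*(t)\coloneqq\max_y\ab(t,y)$. During infeasible periods, a least violating solution with gap $\mu$ in the sense of \cite{source} keeps the consolidated constraint within $\mu$ of its maximum. We express this by $\rho_\mu(t)\coloneqq\min\{0,\ab^*(t)-\mu\}$, and define the best gap
\[
\mu^\star\coloneqq\inf\{\mu>0\mid\text{the instance with $\rho_\mu$ is solvable}\}.
\]
It is finite, since standing still is a transport for large $\mu$.

\begin{corollary}
For algebraic data with $n\le2$, $\mu^\star$ can be computed to any accuracy. For each $n\ge3$, no algorithm distinguishes $\mu^\star=0$ from $\mu^\star\ge3$, even for fixed constraints of degree at most two.
\end{corollary}
\begin{IEEEproof}
For rational $\mu$, the function $\rho_\mu$ is continuous, and quantifier elimination gives a semialgebraic description of its graph. Solvability is monotone in $\mu$, so Theorem~\ref{th:plane} and bisection prove the first claim. For the second, replace each $\psi_i$ of Theorem~\ref{th:space}(i) by $\psi_i-3$ and add the constant constraint function $-1$. The new maximum is identically $-1$. In terms of the old function $\ab$, condition \eqref{eq:con} with $\rho_\mu$ reads $\ab>2-\mu$. By Lemma~\ref{lem:encode}, $\mu^\star=0$ if $w=1$ in $\gG$, and $\mu^\star\ge3$ otherwise.
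\end{IEEEproof}

\section{Illustrative Examples}

\begin{example}
A planar room contains three small discs in a row, and $X_0$ is a circle around the first two. Its class is $b=a_1a_2$. If these two discs move straight together and merge, the circle can stand still, so the instance is solvable.

Suppose instead that the second and third discs first make a full turn about their midpoint. For one direction of the turn, the transported class becomes
\[
a_1(a_2a_3)a_2(a_2a_3)^{-1}=b\,a_3a_2a_3^{-1}a_2^{-1}.
\]
To survive the merger, it must be conjugate into $\langle b,a_3\rangle$. It is not, because it is cyclically reduced in the basis $b,a_2,a_3$ and contains $a_2$. This instance is unsolvable, although its free space is always connected and passes through the same topological types as before.
\end{example}

\begin{example}
Apply Lemma~\ref{lem:encode} to $\gG=\langle a\mid a^5\rangle$. Each room has one pillar, and there are two corridors. The initial curve $P_{a^k}$ winds $k$ times around the first pillar. A continuous controller exists exactly when $k$ is divisible by five.
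\end{example}

\section{Conclusions}

For polynomial time-varying constraints on a finite horizon, we determined when the existence of a continuous controller can be tested. In the plane, invexity can be replaced by an exact test, and every solvable instance admits a model-free closed-form law. From dimension three on, no exact test exists, and continuity can force uncomputably large speeds in tasks that a single discrete decision makes easy. The running time needed in the plane remains to be determined. So does the case of purely static feedback for first-order plants, which Theorem~\ref{th:equiv}(d) does not cover.

\appendices

\section{Proofs of Lemma~\ref{lem:nec} and Theorem~\ref{th:equiv}}\label{ap:equiv}

\textbf{Lemma~\ref{lem:nec}, and (a)$\Rightarrow$(b).} We use two facts from \cite[\S7]{fil}. First, if all solutions of a Krasovskii inclusion from a compact initial set exist on $[0,T]$, then the union $\mathcal K$ of their graphs is compact. Second, a uniform limit of $\delta$-approximate solutions with $\delta\to0$ is a solution. Here $\delta$-approximate means that $\dot z$ lies almost everywhere in the closed convex hull of the values of $\Phi$ within distance $\delta$ of $(t,z)$.

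Set $\Phi=0$ outside a compact neighborhood of $\mathcal K$ in its domain. This makes $\Phi$ bounded and does not change the solutions from the initial set. Let $\Phi_k$ be its convolution with a smooth probability density supported in the ball of radius $1/k$. Let $H_k(t,\xi)$ be the position along the solution of $\dot z=\Phi_k(t,z)$ whose initial data are those assigned to $x_1(0)=\xi$. Then $H_k$ is continuous and $H_k(0,\xi)=\xi$.

These solutions are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and the second fact, for every $\eta>0$ and all large $k$, each curve $H_k(\cdot,\xi)$ is uniformly within $\eta$ of the position along some closed-loop solution from the initial set. The projection of $\mathcal K$ is a compact subset of the open tube. Hence $H_k$ is a transport when $\eta$ is small.

Under the speed bound, take $\eta=T/N$ and interpolate $H_k$ linearly in time between the multiples of $\eta$. Each increment is at most $(v+2)\eta$, and each interpolated curve is within $(v+1)\eta$ of a closed-loop position curve. For large $N$, this is the required transport.

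\textbf{(b)$\Rightarrow$(c).} By compactness, there is a rational $\vartheta_1>0$ such that the closed $2\vartheta_1$-ball about $H(t,\xi)$ always lies in $\Omega(t)$. The Stone--Weierstrass theorem gives $p$ with $\|p-H\|<\vartheta_1$.

\textbf{(c) implies that \eqref{eq:law} succeeds, and hence (a).} Consider a maximal solution in the domain $\{\|e_j\|<\vartheta_j,\ j\in\I_1^r\}$, for $t\le T$, and put $e_{r+1}=0$. We argue by induction on $j$, with the hypothesis that $\bar x_j$ and $\dot s_{j-1}$ are bounded. This holds for $j=1$. We have
\[
\dot e_j=\big(f_j+G_je_{j+1}-\dot s_{j-1}\big)+G_js_j,
\]
and the bracket is bounded by a constant $c_j$. Therefore
\[
\frac12\frac{d}{dt}\|e_j\|^2\le c_j\vartheta_j-\frac{k_j\lambda\|e_j\|^2}{\vartheta_j^2-\|e_j\|^2}.
\]
The right side is negative when $\|e_j\|$ is near $\vartheta_j$, so $\vartheta_j-\|e_j\|$ has a positive lower bound. Thus $s_j$, $x_{j+1}=s_j+e_{j+1}$, $\dot e_j$ and $\dot s_j$ are bounded, which completes the induction. All constants are uniform over the compact set $X_0$. The solution stays in a compact subset of the domain, so it exists on $[0,T]$. Finally, $\|e_1\|<\vartheta_1$ and \eqref{eq:cert} give \eqref{eq:con}.

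\textbf{(c)$\Rightarrow$(d).} We store $\xi$ in the velocity by means of a small fast oscillation, as in convex integration \cite{em}.

Choose $\delta\in(0,T/2)$ with $\|p(t,\xi)-\xi\|<\vartheta_1$ on $[0,2\delta]\times X_0$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ for $t\le\delta$ and to $1$ for $t\ge2\delta$. Then $p_1\coloneqq\xi+\chi(t)(p-\xi)$ satisfies $\|p_1-p\|<\vartheta_1$ on $[0,T]\times X_0$.

Let $O(\theta)$ be the product, over $j\in\I_1^{n-1}$, of the rotations by the angle $2^j\theta$ in the coordinate plane $(j,j+1)$. No nonempty signed sum of distinct powers of two vanishes. The mean of $O$ is therefore the product of the means of its factors. These are coordinate projections whose product is zero. So $O$ has a periodic primitive $S$.

Let $B$ be a closed ball containing $X_0$, and let $K$ exceed the Lipschitz constant of $\partial_tp_1$ in $\xi$ on $[0,T]\times B$. Let $\gamma(t)$ be smooth, zero near $t=0$, and equal to $K$ for $t\ge\delta$. Put
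\[
y(t,\xi)\coloneqq p_1(t,\xi)+\epsilon\,\gamma(t)\,S(t/\epsilon)\,\xi.
\]
For small $\epsilon$, the restriction of $y$ to $[0,T]\times X_0$ is a transport, and $y(t,\cdot)$ is an invertible linear map for $t\le\delta$. For $t\ge\delta$, we have $\partial_ty=\partial_tp_1+K\,O(t/\epsilon)\xi$. This is an injective immersion of $B$ by the choice of $K$.

Hence $J(t,\xi)\coloneqq(t,y,\partial_ty,\dots,\partial_t^{r-1}y)$ smoothly embeds $[0,T]\times B$. Extend $(\partial_t^ry)\circ J^{-1}$ to a smooth compactly supported function $u(t,x)$. By uniqueness, the integrator chain starting at rest at $\xi$ follows $y(\cdot,\xi)$. This proves (d), which in turn implies (a).

\section{Proof of Lemma~\ref{lem:zigzag}}\label{ap:zigzag}

A bounded open semialgebraic set $U\subset\R^2$ has finitely many components, each with finitely generated fundamental group. Each component is therefore homeomorphic to the interior of a planar surface. Consequently, any compact subset of $U$ lies in the interior of a \emph{core}: a finite disjoint union of rational polygonal planar surfaces whose inclusion in $U$ is a homotopy equivalence.

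By Hardt's triviality theorem \cite[Ch.~5]{bpr}, there are times $0=t_0<\dots<t_l=T$, times $\tau_j\in(t_{j-1},t_j)$, and maps $h_t:\Omega(t)\to\Omega(\tau_j)$ with the following property. The map $(t,y)\mapsto(t,h_t(y))$ is a semialgebraic homeomorphism from the tube over $(t_{j-1},t_j)$ onto $(t_{j-1},t_j)\times\Omega(\tau_j)$.

Choose cores $K_j$ of $\Omega(t_j)$ with $X_0\subset K_0$. Choose $\delta>0$, less than half of every $t_j-t_{j-1}$, such that $K_j\subset\Omega(t)$ whenever $t\in[0,T]$ and $|t-t_j|\le\delta$. Let $M_j$ be a core of $\Omega(\tau_j)$ whose interior contains $h_{t_{j-1}+\delta}(K_{j-1})$ and $h_{t_j-\delta}(K_j)$. These two embeddings define \eqref{eq:zigzag}.

\emph{Sufficiency.} Given the $\varphi_j$, put $H(t,\cdot)=\varphi_j$ for $|t-t_j|\le\delta$. On each remaining interval, compose the given homotopy in $M_j$ with $h_t^{-1}$. The result is a transport.

\emph{Necessity.} Given $H$, deform $H(t_j,\cdot)$ inside $\Omega(t_j)$ to a map $\varphi_j$ into $K_j$, taking the inclusion for $j=0$. This homotopy has compact image, and the tube is open. Hence $H(t,\cdot)$ is homotopic to $\varphi_j$ in $\Omega(t)$ for all $t$ close to $t_j$. The maps $h_t\circ H(t,\cdot)$, $t\in(t_{j-1},t_j)$, are mutually homotopic. So are the maps $h_t\circ\varphi_j$ for $t\in[t_j-\delta,t_j)$, and the maps $h_t\circ\varphi_{j-1}$ for $t\in(t_{j-1},t_{j-1}+\delta]$. Thus the images of $\varphi_{j-1}$ and $\varphi_j$ are homotopic in $\Omega(\tau_j)$, and hence in $M_j$.

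\emph{Computability.} Trivializations, and triangulations compatible with finitely many subsets, exist over the real algebraic numbers \cite[Ch.~5]{bpr}. Whether given formulas define one is a first-order sentence, so one can be found by enumeration. Compatible triangulations give the components, finite presentations of their groups, and the induced maps. These groups are free, so enumerating Tietze transformations finds free bases. Cores are found by trying polygonal regions until the inclusion induces isomorphisms on components and fundamental groups. This can be checked by fact (F1) below. Finally, $\delta$ is found by repeated halving.

\section{Proof of Lemma~\ref{lem:exchange}}\label{ap:exchange}

We use two facts about finitely generated subgroups $A,B$ of a free group of finite rank \cite{sta,km}.
\begin{itemize}
\item[(F1)] One can compute a free basis of $A$, decide membership in $A$, and express members in that basis.
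\item[(F2)] Only finitely many double cosets $AgB$ have $A\cap gBg^{-1}\neq1$. These intersections are finitely generated, and representatives $g$ and bases of the intersections can be computed.
\end{itemize}

\textbf{Part (i).} Let $P$ lie in the interior of $Q$. Let $\hat P$ be the union of $P$ and all discs in $Q$ that are bounded by boundary circles of $P$. If one such disc contains $P$, then $\hat P$ is that disc, and it is obtained by capping the other boundary circles. Otherwise $\hat P$ is a capping of $P$ none of whose boundary circles bounds a disc in $Q$. In both cases $\hat P\subset Q$ is incompressible. On groups, this is the factorization of a homomorphism through its image, which is computable by (F1).

\textbf{Rules $\lm\,\lc\Rightarrow\lc\,\lm$ and $\lcb\,\lmb\Rightarrow\lmb\,\lcb$.} In each case the two maps point in the same direction. Apply part (i) to their composite.

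\textbf{Rule $\lcb\,\lc\Rightarrow\lc\,\lcb$.} Let $S_0\leftarrow S_1\to S_2$ be cappings. They induce surjections $c_0,c_2$ with kernels $N_0,N_2$. Let $S'$ be obtained from $S_1$ by gluing the discs of both cappings. Then $\pi_1(S')=\pi_1(S_1)/N_0N_2$. If $S'$ is a sphere, replace it by a disc. This is a capping of both $S_0$ and $S_2$ and has the same trivial group. We obtain cappings $S_0\to S'\leftarrow S_2$.

Two classes with a common preimage in $\Rep(S_1)$ have the same image in $\Rep(S')$. Conversely, take two tuples with conjugate images in $\pi_1(S')$. By surjectivity, we can conjugate one of them so that the images are equal. For each pair of corresponding entries, choose lifts $g_0,g_2\in\pi_1(S_1)$. Then $g_0^{-1}g_2=n_0n_2$ with $n_i\in N_i$, and $g_0n_0=g_2n_2^{-1}$ lifts both entries. So the two relations coincide.

The group $\pi_1(S')$ is presented by the generators of $\pi_1(S_0)$ and $\pi_1(S_2)$, with one relation $c_0(a)=c_2(a)$ for each generator $a$ of $\pi_1(S_1)$. Since this group is free, enumerating Tietze transformations finds a basis.

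\textbf{Rule $\lm\,\lmb\Rightarrow\lmb\,\lm$.} Let $S_0\to S_1\leftarrow S_2$ be incompressible. Identify $\pi_1(S_0)$ and $\pi_1(S_2)$ with subgroups $A$ and $B$ of $F=\pi_1(S_1)$. List the trivial group and the groups $C=A\cap gBg^{-1}$ of (F2). Map each $C$ to $A$ by inclusion, and to $B$ by $c\mapsto g^{-1}cg$.

A tuple in $C$ has conjugate images in $F$. Conversely, let tuples $\varphi$ in $A$ and $\varphi'$ in $B$ satisfy $\varphi=g'\varphi'g'^{-1}$ with $g'\in F$. If they are trivial, use $C=1$. Otherwise $g'=agb$ for a listed $g$, with $a\in A$ and $b\in B$. Then
\[
a^{-1}\varphi a=g(b\varphi'b^{-1})g^{-1}
\]
is a tuple in $C$ that maps to both classes. So the relations agree.

It remains to realize each $C$ and its two maps by a planar surface and embeddings. This is a form of the essential intersection of subsurfaces \cite{js}, and we include the argument. For $C=1$, take a disc. Otherwise none of $S_0,S_1,S_2$ is a disc. Give the interior of $S_1$ a complete hyperbolic metric without cusps, writing it as $\mathbb H^2/F$.

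The boundary circles of $S_0$ are isotopic to simple closed geodesics, which are pairwise disjoint or equal \cite[Ch.~1]{fm}. They are distinct unless $S_0$ is an annulus. Indeed, an annulus outside $S_0$ joining two of its boundary circles would produce a nonseparating curve in the planar surface $S_1$. Thus, for small $\epsilon$, we may isotope $S_0$ onto the closed $\epsilon$-neighborhood of a simple closed geodesic or of an embedded subsurface with geodesic boundary. Then $S_0=D_A/A$, where $D_A$ is the closed $\epsilon$-neighborhood of the convex hull of the limit set of $A$. Since $S_0$ is embedded, $fD_A\cap D_A=\emptyset$ for $f\in F\setminus A$. Arrange $S_2=D_B/B$ in the same way.

Let $D$ be the closed $\epsilon/2$-neighborhood of the convex hull of the limit set of $C$. It lies in the interior of $D_A\cap gD_B$. The group $C$ is finitely generated and has no parabolic elements, so $D/C$ is a compact surface with group $C$. If $f\in F$ and $fD$ meets $D$, then $f\in A$ and $f\in gBg^{-1}$, so $f\in C$. Hence $D/C$ embeds in the interiors of both $S_0$ and $S_2$, inducing the required maps. In particular, it is planar.

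\section{Proof of Theorem~\ref{th:plane}}\label{ap:plane}

The proof of Lemma~\ref{lem:zigzag} uses only that the tube is bounded, open and semialgebraic. The case $n=1$ therefore reduces to $n=2$ by taking $\Omega(t)\times(-1,1)$ and $X_0\times\{0\}$.

Let $n=2$. Reject if $X_0\not\subset\Omega(0)$. The finitely many components of $X_0$ can be treated separately, so assume that $X_0$ is connected. A compact connected semialgebraic subset of the plane is homotopy equivalent to a bouquet of $\nu$ circles for some $\nu$. Its homotopy classes of maps to a planar surface $S$ thus form the set $\Rep(S)$.

Each $\varphi_j$ in Lemma~\ref{lem:zigzag} takes values in one component of $K_j$. List all compatible choices of components in \eqref{eq:zigzag} that start with the component containing $X_0$. Factor the arrows by Lemma~\ref{lem:exchange}(i). This gives finitely many chains. A transport exists exactly when, in one of them, the class of the inclusion is related to some final class.

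Now apply the rules \eqref{eq:rules}. Each application replaces a chain by finitely many chains of the same length. It lowers by one the number of pairs of links in which a type $\lm$ or $\lcb$ precedes a type $\lc$ or $\lmb$. The process therefore ends with finitely many chains in which all links $\lc,\lmb$ come first.

Every class has a successor across $\lm$, namely its image. It also has one across $\lcb$, because cappings are surjective on $\pi_1$. The final part of each chain can thus be discarded.

In the remaining part, we compute all successors. Across $\lc$ there is exactly one. Across $\lmb$, let $A\le F$ be the subgroup and $\varphi$ the current tuple in $F$. If $\varphi$ is trivial, so is its only successor. Otherwise let $B$ be generated by the entries of $\varphi$. List the representatives $g$ of (F2), and use (F1) to retain those with $gBg^{-1}\le A$.

The retained tuples $g\varphi g^{-1}$ represent all successors. To see this, suppose that $g'\varphi g'^{-1}$ lies in $A$. Then $g'=agb$ with $a\in A$, $b\in B$ and $g$ retained. The two tuples are conjugate by $a(gbg^{-1})\in A$.

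Accept if some class survives in some chain. By Theorem~\ref{th:equiv}, this decides solvability, and in the positive case the enumeration of pairs $(p,\vartheta_1)$ terminates.

For the last claim, run the algorithm with a core of $\Omega(0)$ as the initial set. If it accepts, Appendix~\ref{ap:zigzag} gives a transport of the core that is stationary near $t=0$. Any compact subset of $\Omega(0)$ can be deformed into the core, and this deformation stays in the tube if it is performed quickly enough. So every compact subset has a transport.

\section{Proof of Lemma~\ref{lem:encode}}\label{ap:encode}

We give the construction for $n=3$ and extend it at the end.

\textbf{Step 1 (corridors).} For $k\in\I_1^q$, let $\ell_k$ and $\ell_k'$ be the vertical lines through $(k,1,0)$ and $(k,-1,0)$. Let $\sigma_k$ be the triangular loop with vertices $0$, $(2k+1,2,0)$ and $(2k-1,2,0)$. It encircles $\ell_k$ and none of the other lines. Let $\sigma_k'$ be its mirror image, which encircles $\ell_k'$.

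Consider the $q+s$ polygonal loops
\[
\sigma_k\sigma_k'\ \ (k\in\I_1^q),\qquad R_j(\sigma_1,\dots,\sigma_q)\ \ (j\in\I_1^s).
\]
Keep their initial and final vertex at $0$. Move all other vertices, including repeated ones, so that no four vertices are coplanar. For a small perturbation, the homotopy classes in the complement of the lines do not change. The loops now form an embedded bouquet $\Gamma$, whose group $\gE$ is free on the corresponding generators $b_1,\dots,b_{q+s}$. Let $B_2$ be a compact polyhedral regular neighborhood of $\Gamma$ that misses all the lines, so that $\pi_1(B_2,0)=\gE$. Let $B_4=[-1/4,1/4]^3$.

\textbf{Step 2 (rooms).} Let $A_1$ be a large closed box with thin open square prisms around the $\ell_k$ removed. Choose it so that its interior contains $B_2$, $B_4$ and all the triangular loops. Let $B_1$ be a larger box with thinner prisms removed, so that $A_1$ lies in its interior. Define $A_3\subset B_3$ in the same way from the $\ell_k'$.

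Identify the groups of $A_1$ and $B_1$ with $\gF$ by $\sigma_k\mapsto a_k$, and those of $A_3$ and $B_3$ by $\sigma_k'\mapsto a_k$. The inclusions of $B_2$ in the two rooms induce homomorphisms $\phi,\phi':\gE\to\gF$ with
\begin{equation}\label{eq:mih}
(\phi,\phi')(b_k)=(a_k,a_k),\quad(\phi,\phi')(b_{q+j})=(R_j,1).
\end{equation}
These pairs generate Mihailova's subgroup \cite{mih}. We need the following property:
\begin{equation}\label{eq:key}
\phi(\ker\phi')=\{w\in\gF\mid w=1\text{ in }\gG\}.
\end{equation}
By \eqref{eq:mih}, $\phi$ and $\phi'$ agree after projection to $\gG$, which gives the inclusion from left to right. Conversely, let $w=\prod_iv_i(a)R_{j_i}^{\pm1}v_i(a)^{-1}$ for some words $v_i$. Then $g=\prod_iv_i(b)\,b_{q+j_i}^{\pm1}\,v_i(b)^{-1}$ satisfies $\phi(g)=w$ and $\phi'(g)=1$.

\textbf{Step 3 (constraints).} Define the compact set
\begin{align*}
\mathcal A\coloneqq{}&([0,1]\times A_1)\cup([1,3]\times\Gamma)\\
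&\cup([3,4]\times A_3)\cup([4,5]\times\{0\}).
\end{align*}
Let $\mathcal B\subset[0,5]\times\R^3$ have the slice $B_1$ for $t<2$, $B_2$ for $t=2$, $B_3$ for $2<t<5$, and $B_4$ for $t=5$. Choose an integer $L\ge1$ with $\|y\|\le L$ on $B_1\cup B_3$. Let $Z$ be the closure of the complement of $\mathcal B$ in $[0,5]\times\{\|y\|\le L+1\}$.

The compact sets $\mathcal A$ and $Z$ are disjoint. Choose a rational $\epsilon>0$ such that their distance is at least $3\epsilon$. Cover $Z$ by finitely many $\epsilon$-balls that meet $Z$ and have rational centers $(t_i,c_i)$, $i\in\I_1^{m-1}$. Put
\begin{align*}
\psi_i(t,y)&\coloneqq\epsilon^{-2}\big((t-t_i)^2+\|y-c_i\|^2\big)-2,\\
\psi_m(t,y)&\coloneqq L^2+2-\|y\|^2.
\end{align*}
Every point of $\mathcal A$ is at distance at least $2\epsilon$ from all centers. At each point of $Z$, some $\psi_i$ is at most $-1$. For $\|y\|\ge L+1$, we have $\psi_m\le-1$. Hence
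\begin{equation}\label{eq:sandwich}
\ab\ge2\text{ on }\mathcal A,\qquad\{\ab>-1\}\subset\mathcal B.
\end{equation}
Assumption~\ref{as:coercive} holds because of $\psi_m$, and $(t,0)\in\mathcal A$ for all $t$.

\textbf{Step 4 (initial sets).} Fix a rational $\delta_0>0$ such that the $\delta_0$-neighborhood of the triangular loops lies in $A_1$. Obtain $P_w$ from $w(\sigma_1,\dots,\sigma_q)$ by moving its vertices, other than the base point, by less than $\delta_0$ to rational points in general position. This can be done by an algorithm. The result is a simple closed polygon in $A_1$ that represents $w$.

\textbf{Step 5 (proof of (i)).} Let $w=1$ in $\gG$. By \eqref{eq:key}, there is a loop $\gamma$ in $\Gamma$ that represents $w$ in $A_1$ and is trivial in $A_3$. During $[0,1]$, deform the inclusion of $P_w$ to $\gamma$ inside $A_1$. Stand still during $[1,3]$. Contract $\gamma$ to $0$ inside $A_3$ during $[3,4]$, and then stand still. This motion stays in $\mathcal A$, so it is a transport for every constant $\rho<2$.

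\textbf{Step 6 (proof of (ii)).} Let $H$ be a transport for a constant $\rho\ge-1$. By \eqref{eq:sandwich}, it stays in $\mathcal B$. The loop $H(2,\cdot)$ lies in $B_2$ and represents the conjugacy class of some $g\in\gE$. The motion during $[0,2]$ lies in $B_1$, so $\phi(g)$ is conjugate to $w$. The motion during $[2,5]$ lies in $B_3$ and ends in the convex set $B_4$, so $\phi'(g)=1$. By \eqref{eq:key}, $w=1$ in $\gG$.

For $n>3$, place the polygons in $\R^3\times\{0\}$. Let $\psi_1,\dots,\psi_{m-1}$ depend on the first three coordinates, and use the full norm in $\psi_m$. Step 5 is unchanged, and Step 6 applies to the projection of $H$ onto $\R^3$.

\section{Proof of Theorem~\ref{th:space}}\label{ap:space}

By Lemma~\ref{lem:encode}, an algorithm as in (i) would solve the word problem of $\gG$.

For (ii), given $w$, let $U$ be the open $2\epsilon$-neighborhood of $P_w$ in $\R^n$. Choose a rational $\epsilon\in(0,1/2)$ so small that $\ab>0$ on $[0,1]\times U$, and that the $2\epsilon$-neighborhoods of any set of edges have a common point only if those edges do. By the nerve theorem, $P_w\subset U$ is then a homotopy equivalence.

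Choose finitely many rational points $c$, each farther than $\epsilon$ from $P_w$, whose closed $\epsilon$-balls cover $\{\|y\|\le L+1\}\setminus U$. The conditions on $\epsilon$ and on these points are first-order, so both choices can be made by an algorithm. For each $c$, add the constraint
\[
\|y-c\|^2-\epsilon^2+t>0.
\]
The new constraints increase with $t$ and hold everywhere for $t\ge1/4$. With them, $P_w\subset\Omega(0)\subset U$.

If every compact subset of $\Omega(0)$ is solvable, then so is $P_w$, and Lemma~\ref{lem:encode} gives $w=1$ in $\gG$. Conversely, let $w=1$ in $\gG$ and let $X_0\subset\Omega(0)$ be compact. Stand still during $[0,1/4]$, and deform $X_0$ inside $U$ into $P_w$ during $[1/4,1/2]$. Then follow Step 5 of Appendix~\ref{ap:encode}, with its first deformation performed during $[1/2,1]$. This is a transport. Thus an algorithm as in (ii) would also solve the word problem.

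\section{Proof of Theorem~\ref{th:speed}}\label{ap:speed}

We keep the notation of Appendix~\ref{ap:encode}, projecting to $\R^3$ if $n>3$.

\textbf{Part (i).} By the \v{S}varc--Milnor lemma \cite[Ch.~I.8]{bh}, there is an integer $C$ such that a loop of length at most $l$ based at $0$ in $B_1$, $B_2$ or $B_3$ represents an element of word length at most $C(l+1)$. Let the integer $d$ bound the intrinsic diameter of $B_2$. Let $\Sigma$ be the finite set of elements of $\gE$ with word length at most $C(2d+2)$. None of these depends on $w$.

For a word $w$, compute an integer $l_w\ge1$ bounding the length of $P_w$, and put
\[
\Lambda\coloneqq5(\beta(|w|)+2),\qquad N_w\coloneqq C(2d+2\Lambda+l_w+1).
\]
Form the finite graph whose vertices are the pairs in $\gF\times\gF$ with both word lengths at most $N_w$. Its edges are given by right multiplication by $(\phi,\phi')(g)$, $g\in\Sigma$. Say that $w$ \emph{passes} if this graph contains a path from $(1,1)$ to some $(w',1)$ with $w'$ conjugate to $w$ in $\gF$. Passing is decidable, and by \eqref{eq:key} it implies $w=1$ in $\gG$.

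We claim that $w$ passes if, for some plant, a jump-free controller succeeds from $P_w$ with speed at most $\beta(|w|)$. By Lemma~\ref{lem:nec} and \eqref{eq:sandwich}, there is then a transport $H$ in $\mathcal B$ all of whose trajectories have length at most $\Lambda$.

Parametrize $P_w$ by $[0,1]$ and put $\gamma=H(2,\cdot)$. Choose $0=\theta_0<\dots<\theta_k=1$ so that each intermediate arc of $\gamma$ is homotopic in $B_2$, with fixed endpoints, to a path of length at most $1$. Join $0$ to $\gamma(\theta_j)$ by a path $\eta_j$ in $B_2$ of length at most $d$, with $\eta_k=\eta_0$. Define
\[
g_j\coloneqq\big[\eta_0\cdot\gamma|_{[0,\theta_j]}\cdot\eta_j^{-1}\big]\in\gE.
\]
Then $g_0=1$ and $g_{j-1}^{-1}g_j\in\Sigma$. As in Step 6 of Appendix~\ref{ap:encode}, $\phi(g_k)$ is conjugate to $w$ and $\phi'(g_k)=1$.

In $B_1$, the arc $\gamma|_{[0,\theta_j]}$ is homotopic with fixed endpoints to the following path: run one trajectory backward to time $0$, follow an arc of $P_w$, and run another trajectory forward to time $2$. This path has length at most $2\Lambda+l_w$. In $B_3$, the same arc is homotopic to a path made of two trajectories over $[2,5]$ and a segment in $B_4$, of length at most $2\Lambda+1$. Hence both $\phi(g_j)$ and $\phi'(g_j)$ have word length at most $N_w$. The pairs $(\phi,\phi')(g_j)$ form the required path, which proves the claim.

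If (i) failed for $\beta$, then all but finitely many words that are trivial in $\gG$ would pass, and no other word would. The word problem of $\gG$ would then be decidable, which is a contradiction.

\textbf{Part (ii).} Triangulate $A_1$. Each closed simplex has a transport: during $[0,1]$, contract it to a point and move that point inside $A_1$ to the origin, then stand still. Theorem~\ref{th:equiv} gives one controller \eqref{eq:law} for each simplex, with signals bounded uniformly over that simplex. There are finitely many simplices, and they cover every $P_w$.

\end{document}
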